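# Flow-Level Backlog of Wireless Networks: The Worst-Case Price of Separating Congestion Control and Packet Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghaderi, Ji and Srikant showed that back-pressure scheduling with logarithmic weights on the MAC-layer queues is stable under any bounded-window, ingress queue-based congestion control. We ask how large a backlog this guarantee requires when the load is a fraction $1-\epsilon$ of capacity. We construct one local controller, with windows between $1$ and a given $W\ge2$, and prove two lower bounds for geometric files of sufficiently large mean. First, for every weight function there is a two-link network, depending on the weights and on $\epsilon$, in which max weight scheduling holds $W^{\Omega(1/\epsilon)}$ files in the long run. Second, in a fixed single-hop network with a smooth, strongly convex power constraint, every load-oblivious scheduler that uses the MAC-layer queue lengths and bounded memory holds $W^{\Omega(1/\sqrt\epsilon)}$ files, for most loads away from the coordinate axes. Logarithmic weights attain both orders in $\epsilon$ in the exponent. The key ingredient is that window control can pin the MAC-layer queues to a geometric grid.

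## I. Introduction

A wireless scheduler must decide in every slot how to share the medium among interfering links. The *max weight* and *back-pressure* algorithms of Tassiulas and Ephremides [2] do this using queue lengths alone, and they stabilize every load inside the capacity region. At a fraction $1-\epsilon$ of capacity, their mean backlog is $O(1/\epsilon)$; see, e.g., [3]. When traffic consists of files, however, most packets wait at the Transport layer, and the scheduler sees only those that congestion control has released.

Flow-level stability in this setting was established for $\alpha$-fair congestion control in [4], [5]. Ghaderi, Ji and Srikant [1] showed that the two layers can be designed separately: with logarithmic weights on the MAC-layer queues, it suffices that every window stays between one and a constant. Their drift inequality bounds the *logarithm* of the backlog by $O(1/\epsilon)$. One would hope that a better analysis, a better weight function, or a different scheduler gives the same separation with polynomial backlog.

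*We show that, in the worst case, none of these can succeed if the scheduler uses only the MAC-layer queue lengths and bounded memory. Moreover, in the single-hop networks that we consider, the logarithm already gives the best possible order of exponent.* All of our lower bounds use the same controller, FIFO queues, and geometric files whose mean is large enough. Windows of one or two packets suffice.

- For every weight function and small $\epsilon$, some two-link network with three rate vectors holds $W^{\Omega(1/\epsilon)}$ files. This matches the bound for logarithmic weights (Theorem 1).
- For the log-differential weights of [1], some network with an $H$-hop route holds $W^{\Omega(H/\epsilon)}$ files (Theorem 2).
- In a fixed power-controlled network, every finite-state MAC-layer scheduler that is not tuned to the load holds $W^{\Omega(1/\sqrt\epsilon)}$ files for most loads away from the axes. Logarithmic weights again match this order (Theorem 3).

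Earlier negative results have other causes. Max weight can be unstable when each flow has its own queue [6], or in multihop networks without back-pressure [7]. Bouman, Borst and van Leeuwaarden [8] prove an $e^{\Omega(1/\epsilon)}$ backlog for CSMA with logarithmic activation rates. That bound comes from idle back-off periods and disappears for linear activation rates. Lim, Jung and Andrews [9] obtain max weight queues that are exponential in the number of links, under adversarial traffic and channels. Here the traffic is i.i.d., the channel is static, and two links are enough. For ordinary back-pressure, the backlog on a route is known to grow quadratically with its length [10].

The closest work in spirit is that of Xu and Zhong [11], who quantify the capacity lost when a scheduler with limited memory observes the queues through a noisy finite channel; see also [12] for load balancing. In our model the scheduler reads the MAC-layer queues exactly, so the loss of information has to be produced by window control itself. We use three known ideas: sharing one window among the flows of a host [13], exponential drift estimates [14], and the $\sqrt\epsilon$ size of caps on a curved convex surface [15]. Our upper bounds use the Lyapunov function of [1].

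Section II gives the model and Section III the controller. Section IV treats max weight scheduling, Section V treats general schedulers, and Section VI concludes. The analysis of the controller and the upper bounds are in the appendices.

## II. System Model

### Model of wireless network

Time is slotted and the network starts empty. Except in Theorem 2, there are $N\ge2$ single-hop links, each with its own source. In slot $t$, the scheduler chooses a rate vector $x(t)$ from a compact set $\mathcal R\subset[0,r_{max}]^N$, where $r_{max}$ is an integer. Link $i$ may then send $\hat x_i(t)$ packets. Here $\hat x_i=x_i$ if $x_i$ is an integer; otherwise $x_i$ is rounded up or down at random so as to preserve its mean. The capacity region $\mathcal C$ consists of the loads dominated by a point of the convex hull of $\mathcal R$.

The number $a_i(t)$ of files arriving at source $i$ is Bernoulli with mean $\kappa_i$. File sizes are geometric on $\{1,2,\dots\}$ with mean $m\ge2r_{max}$. All arrivals and sizes are independent. The load is $\rho_i=m\kappa_i$.

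### Model of Transport and MAC layers

As in [1], each slot consists of packet departures, then file arrivals, then injections from the Transport layer into the FIFO MAC-layer queue. A file is *open* while it has packets at the Transport layer, and it *closes* when its last packet is injected. Let $n_i(t)$ be the number of open files and $q_i(t)$ the MAC-layer queue length at the start of slot $t$. Link $i$ sends $z_i=\min\{\hat x_i,q_i\}$ packets.

Fix an integer $W\ge2$. A controller is *admissible* if it has no advance knowledge of file sizes and each open file has between $1$ and $W$ packets in the MAC-layer queue at the start of every slot. The total number of files $F(t)$ then satisfies

$$\max\Big\{\sum_i n_i,\ \frac1W\sum_i q_i\Big\}\le F\le\sum_i q_i. \tag{1}$$

We write $\mathbb E_t$ for expectation given the history before slot $t$. The history does not include the remaining sizes of open files, and no scheduler uses them. Given the history, these sizes are independent and geometric with mean $m$. Thus each injection closes its file with probability $1/m$.

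### Schedulers

A *weight map* is any function $w:\mathbb Z_+^N\to\mathbb R_+^N$ with $w(q)\ne0$ for $q\ne0$. Its *max weight rule* chooses $x\in\mathcal R$ to maximize $w(q)\cdot x$, breaking ties arbitrarily. The *log rule* has $w_i(q)=\log(1+q_i)$.

A *MAC-layer scheduler with $M$ states* draws $x(t)$ from a distribution on $\mathcal R$ indexed by $q(t)$ and a state $\zeta(t)\in\{1,\dots,M\}$. These distributions may be designed for $\mathcal R$, $m$, $W$ and $\epsilon$, but not for the load. The state may be any function of the history, so it can represent internal memory or a signal from the Transport layer.

## III. Description of Congestion Control Algorithm

Each source shares a buffer among its open files in round-robin order. The target size $T$ of the buffer belongs to the grid

$$\mathcal T=\{0\}\cup\{\lfloor\beta^j\rfloor:j=0,1,\dots\},\qquad \beta=3W/4\ge\sqrt W .$$

The target is constant over periods called *epochs*, the first of which begins at time $0$. The source keeps its open files in a list. We omit the link index.

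**Algorithm 1 (quantizing controller, slot $t$).**

1. If an epoch begins, set $n_0=n(t)$, let $T$ be the smallest element of $\mathcal T$ that is at least $\lfloor9n_0/8\rfloor$, and reset a counter to zero.
2. After the departures, put the new file, if any, at the front of the list.
3. As long as the first file $f$ in the list meets one of the conditions below, inject one packet of $f$. Then move $f$ to the back, or remove it if it has closed.
   - *Forced:* $f$ has no packet in the queue.
   - *Optional:* $f$ has fewer than $W$ packets in the queue, and the queue is shorter than $\min\{T,q(t)+1\}$.
4. Add the number of arrivals and closings in this slot to the counter. If the counter exceeds $n_0/8$, a new epoch begins at $t+1$.

The window of an open file is the number of its packets in the queue. The controller does not know the scheduler, the load, or the state of any other link, and it never withdraws a packet. Nevertheless, it keeps the queue exactly on target in most of the slots in which the link is served.

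**Lemma 1.** *Algorithm 1 is admissible, $q(t+1)\le q(t)+1$, and $n(t)\le T(t)\le Wn(t)$. Moreover, let $r\ge1$ be an integer and let $A$ be the number of files arriving in slots $s,\dots,t-1$. On every sample path, the number of these slots with $\hat x\ge r$ and $q\ne T$ is at most*

$$K\big(n(s)+A+1\big)+q(s)/r,\qquad K:=60W .$$

The proof is in Appendix A.

## IV. System Backlog under Max Weight Scheduling

The following theorem determines the worst-case order of the exponent for max weight rules.

**Theorem 1.** *There are absolute constants $c,C_0,\epsilon_0>0$ for which the following holds.*

*(i) Let $W\ge2$, $0<\epsilon\le\epsilon_0$ and $m=C_0W$. For every weight map on two links, there are a set $\mathcal R\subset[0,5]^2$ of three rate vectors and a load $\rho\in(1-\epsilon)\mathcal C$ such that, under its max weight rule and Algorithm 1,*

$$\liminf_{t\to\infty}\mathbb P\big(F(t)>W^{c/\epsilon}\big)\ge1-\epsilon .$$

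*The same holds with integer rates of size $O(1/\epsilon)$ and $m=O(W/\epsilon)$.*

*(ii) Consider any single-hop network in which each link has rate at least $r>0$ in some vector of $\mathcal R$. For every $\rho\in(1-\epsilon)\mathcal C$ and every admissible controller, the log rule satisfies*

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\log\big(1+F(s)\big)\le\log N+\frac{5Nr_{max}\log(1+m)}{r\epsilon}.$$

**Remark 1.** Part (ii) is the argument of [1] with the constants made explicit; see Appendix B. In the networks of part (i) with $m=C_0W$, both bounds on $\log F$ have order $\epsilon^{-1}\log W$. For the integer-rate version, they differ by at most a factor $O(\log(1/\epsilon))$.

The networks of part (i) are easy to schedule if the separation is given up. Linear weights on the total queues give $O(m/\epsilon)$ packets by the usual quadratic Lyapunov argument. The exponential backlog therefore comes from having to tolerate every controller while seeing only the MAC layer.

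### A key proposition

A scheduler may place its efficient decisions anywhere on the grid. The next proposition shows that it fails as soon as it wastes capacity on a single shell of the grid, whatever it does elsewhere. For an integer $\Lambda\ge2$ and $B\ge W$, define

$$\mathcal G(B)=\{q\in\mathcal T^N:\ B/N\le\max_i q_i\le8\Lambda WB\}.$$

Since $\beta\ge\sqrt W$, the largest coordinate takes a bounded number of values, and each other coordinate takes $O(\log_WB)$ values. Hence

$$|\mathcal G(B)|\le C(\log_WB)^{N-1}. \tag{2}$$

In this section, $C$ denotes constants that depend only on $N$ and $\Lambda$.

**Proposition 1.** *There are $C_0,C_1,\epsilon_0>0$, depending only on $N$ and $\Lambda$, with the following property. Let $r\ge1$ be an integer, $\mathcal R\subset[0,\Lambda r]^N$, $\nu\in[1,\Lambda]^N$, and $\nu^*:=\max_{x\in\mathcal R}\nu\cdot x\ge r$. Let*

$$0<\epsilon\le\epsilon_0,\quad\gamma=C_1\epsilon,\quad m\ge C_0Wr,\quad B\ge(m/\epsilon)^3,\quad(1-\epsilon)\nu^*\le\nu\cdot\rho\le\nu^* .$$

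*Suppose that all sources use Algorithm 1 and that*

- *(a) $\nu\cdot x\le(1-\gamma)\nu^*$ for every $x\in\mathcal R$ with $\min_ix_i<r$;*
- *(b) $\mathbb E_t[\nu\cdot x(t)]\le(1-\gamma)\nu^*$ whenever $q(t)\in\mathcal G(B)$.*

*Then $\mathbb P(F(t)\le B)\le e^{-\epsilon B}\le\epsilon^2/8$ for all sufficiently large $t$.*

### Lyapunov analysis

To prove Proposition 1, we show that the workload reaches the shell much sooner than it can fall back through it. Define

$$L(t)=\sum_i\nu_i\Big(n_i(t)+\frac{q_i(t)}m\Big),\qquad b=2\Lambda B,\qquad p=\frac{\nu^*}m .$$

Since $r\le\nu^*\le N\Lambda^2r$, we can choose $C_0$ so that $Kp\le1/4$ and $N\Lambda^2p\le1/4$. By (1), $L\le2\Lambda F$, so it suffices to bound $\mathbb P(L(t)\le b)$.

Let $J_i$ and $D_i$ be the numbers of injections and closings at source $i$ in a slot. Put $a=\sum_ia_i$ and $D=\sum_iD_i$. Then

$$\Delta L:=L(t+1)-L(t)=\sum_i\nu_i\Big(a_i-\frac{z_i}m+\frac{J_i}m-D_i\Big).$$

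By Lemma 1, $J_i\le z_i+1\le2\Lambda r$. Given the history, the departures and the arrivals, $D$ is therefore dominated by a binomial variable with mean at most $2N\Lambda p\le1/2$, and $J_i/m-D_i$ has mean zero. Also, $|\Delta L|\le3N\Lambda^2r\le m\le b$. Since $z_i\le\hat x_i$,

$$\mathbb E_t\Delta L\ge(1-\epsilon)p-\frac{\mathbb E_t[\nu\cdot x]}m\ge-\epsilon p. \tag{3}$$

*Step 1: reaching the shell.* If a file arrives and none closes, then $\Delta L\ge1-N\Lambda^2p\ge1/2$. This event has conditional probability at least $\frac12\max_i\kappa_i\ge p/(4N\Lambda)$. Set $\theta=64N\Lambda\epsilon$. From (3) and the inequality $e^y\ge1+y+\frac12(y^+)^2$,

$$\mathbb E_te^{\theta\Delta L}\ge1-\theta\epsilon p+\frac{\theta^2p}{32N\Lambda}=1+\theta\epsilon p\ge1+\frac{\epsilon^2}m .$$

Thus $e^{\theta L}$ has drift at least $\epsilon^2/m$. When $L$ first reaches $[3b,\infty)$ from below, it is at most $4b$. By optional stopping, from any history the expected time until $L\ge3b$ is at most

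$$m\epsilon^{-2}e^{4\theta b}. \tag{4}$$

*Step 2: falling through the shell.* Let $I(t)$ indicate that $q(t)\ne T(t)$ as vectors and that $\min_ix_i(t)\ge r$. We claim that

$$\mathbb E_t[\nu\cdot x-\gamma\nu^*I]\le(1-\gamma)\nu^*\qquad\text{whenever }b<L(t)\le4b. \tag{5}$$

If $q\ne T$, this follows from (a). If $q=T$, Lemma 1 gives $n_i\le q_i\le Wn_i$, and hence $L/(2N\Lambda)\le\max_iq_i\le WL$. So $q\in\mathcal G(B)$, and (b) applies.

Define the corrected increment

$$X(t)=\Delta L+\gamma p\,(I-Ka).$$

We will choose $C_1\ge4$, and $\epsilon_0$ small enough that $\gamma\le1$. Since $\mathbb E_ta\le p$, inequalities (3) and (5) give, for $b<L\le4b$,

$$\mathbb E_tX\ge p(\gamma-\epsilon-\gamma Kp)\ge\gamma p/2 .$$

Next, $|X|\le C(a+D+p)$, and $a+D$ is dominated by a sum of independent Bernoulli variables with total mean at most $Cp$. Consequently $\mathbb E_t[X^2e^{|X|}]\le C_2p$, where $C_2\ge1$ depends only on $N$ and $\Lambda$. With $\lambda=\gamma/C_2$,

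$$\mathbb E_te^{-\lambda X}\le1-\frac{\lambda\gamma p}2+\frac{\lambda^2C_2p}2=1\qquad\text{for }b<L\le4b. \tag{6}$$

We now fix $C_1=768N\Lambda C_2$, so that $\lambda=12\theta$.

For a fixed time $s$, let $\mathcal E_s$ be the event that $L(s)\in[3b,4b]$ and that the first subsequent exit from $(b,4b]$ is downward. Call the exit time $t$. Applying Lemma 1 to each link,

$$\gamma p\sum_{\tau=s}^{t-1}\big(I(\tau)-Ka(\tau)\big)\le\gamma p\sum_i\Big(K(n_i(s)+1)+\frac{q_i(s)}r\Big)\le\gamma(2+4N\Lambda^2)b\le b,$$

provided $\epsilon_0$ is small enough. On $\mathcal E_s$ we have $L(t)-L(s)\le-2b$, so $\sum_{\tau=s}^{t-1}X(\tau)\le-b$. By (6) and the maximal inequality for nonnegative supermartingales,

$$\mathbb P(\mathcal E_s)\le e^{-12\theta b}. \tag{7}$$

*Step 3: comparing the two.* Let $t_0=\lceil e^{6\theta b}\rceil$ and $t\ge t_0$, and suppose $L(t)\le b$. Either $L<3b$ throughout $[t-t_0,t]$, or there is a last time $s$ in this interval with $L(s)\ge3b$. In the second case $\mathcal E_s$ occurs, because the jumps of $L$ are at most $b$. By (4), Markov's inequality and (7),

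$$\mathbb P(L(t)\le b)\le m\epsilon^{-2}e^{-2\theta b}+2e^{-6\theta b}.$$

Since $\theta b\ge\epsilon B\ge m^3/\epsilon^2$, the right-hand side is at most $(\theta b+2)e^{-2\theta b}\le e^{-\epsilon B}\le\epsilon^2/8$. This proves Proposition 1. ∎

### Proof of Theorem 1(i)

Apply Proposition 1 with $N=2$ and $\Lambda=5$. Let $k=\lfloor1/(27\gamma)\rfloor$ and $\eta=1/(3k)$, so that $\eta\ge9\gamma$. For each of the $k$ values $u\in\{1+1/k,1+2/k,\dots,2\}$, let $\mathcal R_u$ consist of

$$v_0=r(3,3),\qquad v_+=r(4,\,3-u-\eta),\qquad v_-=r(2,\,3+u-\eta).$$

We take $r=1$, or $r=3k$ if integer rates are wanted, and $m=C_0Wr$. For $\nu=(u,1)$,

$$\nu^*=\nu\cdot v_0\le9r,\qquad\nu\cdot v_\pm=\nu^*-r\eta\le(1-\gamma)\nu^* .$$

Thus (a) holds, and (b) holds if $v_0$ is never chosen on $\mathcal G(B)$.

For a weight vector $w$, we have $w\cdot(v_\pm-v_0)=r\big(\pm(w_1-uw_2)-\eta w_2\big)$. So $v_0$ is a maximizer only if $|w_1-uw_2|\le\eta w_2$. Since $2\eta<1/k$, a nonzero $w$ satisfies this for at most one value of $u$.

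Set $B=W^{c/\epsilon}$. By (2), $|\mathcal G(B)|\le Cc/\epsilon<k$ for a small absolute constant $c$. Hence, for some $u$, the vector $v_0$ is not a maximizer at any $q\in\mathcal G(B)$. Since $r\le1/\epsilon$, we also have $B\ge(m/\epsilon)^3$ for all $W\ge2$ once $\epsilon_0$ is small. Proposition 1, with $\mathcal R=\mathcal R_u$ and $\rho=(1-\epsilon)v_0$, completes the proof. ∎

### Extension to multihop networks

In the multihop algorithm of [1], a link from a queue of length $y$ to one of length $y'$ has weight $g(y)-g(y')$, where $g(y)=\log(1+y)/h(y)$. We assume that $h$ is positive and nondecreasing and that $g$ is increasing, concave and unbounded. The case $h\equiv1$ is included.

**Theorem 2.** *Let $c,W,\epsilon$ be as in Theorem 1(i). For every such $g$ and every $H\ge1$, there are a network with $3H$ links and a load in $(1-\epsilon/2)\mathcal C$ such that, under Algorithm 1, the number $y_0(t)$ of files at the source of an $H$-hop route satisfies*

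$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb P\big(y_0(s)\ge\lfloor W^{cH/\epsilon}\rfloor\big)\ge1-\epsilon .$$

*Proof.* Take $H$ copies of the network and traffic of Theorem 1(i) for the weight map $(g(q_1),g(q_2))$. Add a route through nodes $0,\dots,H$, with queue lengths $y_0,\dots,y_{H-1}$ and $y_H=0$. In each slot, either copy $j$ uses one of its three rate vectors, or it is silent and hop $j$, from node $j-1$ to node $j$, has rate one. There are no other constraints. One-packet files arrive at node $0$ with probability $\epsilon/2$ per slot. Time sharing shows that the load lies in $(1-\epsilon/2)\mathcal C$.

Let $B=W^{c/\epsilon}$, and call a slot *good for $j$* if copy $j$ holds more than $B$ files. Allowing the zero rate vector preserves (a) and (b). So every sufficiently late slot is good for $j$ with probability at least $1-\epsilon^2/8$.

The function $g$ is subadditive, so in a good slot $v_0$ has weight at least $3g(B)$. Hop $j$ is therefore used only if $g(y_{j-1})-g(y_j)\ge3g(B)$ in a good slot, and only if $g(y_{j-1})-g(y_j)\ge0$ in any slot. Define

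$$\varphi_j(y)=\Big(2(H-j)-\frac{g(y)}{g(B)}\Big)^+,\qquad\Psi=\sum_{j=0}^{H-1}\sum_{y=1}^{y_j}\varphi_j(y).$$

Each $\varphi_j$ is nonincreasing and vanishes for large $y$, so $\Psi$ is bounded.

Process the transmissions of a slot in the order $j=H,\dots,1$. A transmission on hop $j$ changes $\Psi$ by at least $\varphi_j(y_j+1)-\varphi_{j-1}(y_{j-1})$, with the queues evaluated at the start of the slot. Since $g(y_j+1)\le g(y_j)+g(B)$, this change is nonnegative in a good slot and at least $-3$ in any slot. An arrival at node $0$ raises $\Psi$ by at least $\varphi_0(y_0+1)$. Thus, for large $t$,

$$\mathbb E\,\Delta\Psi\ge\frac{\epsilon H}2\,\mathbb P\big(g(y_0+1)\le Hg(B)\big)-\frac{3H\epsilon^2}8 .$$

As $\Psi$ is bounded, the long-run average of this probability is at most $\epsilon$. Finally, $g(y_0+1)>Hg(B)$ implies $h(y_0+1)\ge h(B)$, and hence $y_0+2>(1+B)^H$. This gives $y_0\ge\lfloor B^H\rfloor$. ∎

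## V. General MAC-Layer Schedulers

In Theorem 1 the network was chosen after the weights. We now fix the network, and allow the scheduler to be designed for it.

Let $\Phi(x)$ be the normalized power needed to support the rates $x$, and let

$$\mathcal R=\{x\in\mathbb R_+^N:\Phi(x)\le1\}.$$

We assume that $\Phi$ is twice continuously differentiable, with positive partial derivatives and a positive definite Hessian. We also assume $\Phi(0)=0$ and $\Phi(2,\dots,2)<1$. An example is a set of parallel Gaussian channels with a total power constraint, where $\Phi(x)=\sum_i(2^{x_i}-1)/P$ and $P>3N$. We consider loads that approach

$$\Gamma=\{v:\Phi(v)=1,\ \min_iv_i\ge2\},$$

and let $\sigma$ be surface measure on $\Gamma$, normalized to have total mass one.

**Theorem 3.** *There are $C,C_0,\epsilon_0>0$, depending only on $\Phi$, such that the following holds for $W\ge2$, $m\ge C_0W$ and $0<\epsilon\le\epsilon_0$.*

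*(i) For every MAC-layer scheduler with $M$ states and every $B\ge(m/\epsilon)^3$, there is a set $E\subset\Gamma$ with*

$$\sigma(E)\le CM\big(\sqrt\epsilon\,\log_WB\big)^{N-1} \tag{8}$$

*and the following property. Under Algorithm 1, every load $(1-\epsilon')v$ with $v\in\Gamma\setminus E$ and $0<\epsilon'\le\epsilon$ gives $\liminf_{t\to\infty}\mathbb P(F(t)>B)\ge1-\epsilon$.*

*(ii) For every $v\in\Gamma$ and every admissible controller, the log rule at load $(1-\epsilon)v$ satisfies*

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb EF(s)\le m^{C/\sqrt\epsilon}.$$

**Remark 2.** For fixed $m$ and $\delta>0$, and small $\epsilon$, we may take $B=W^{\delta/\sqrt\epsilon}$. The exceptional set then has measure at most $CM\delta^{N-1}$. So for fixed $M$ and $m=C_0W$, both parts have an exponent of order $\epsilon^{-1/2}\log W$. Conversely, by (8), polynomial backlog for half of the directions requires at least $\frac{N-1}2\log_2(1/\epsilon)-O(\log\log(1/\epsilon))$ bits of memory or cross-layer signaling.

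**Corollary 1.** *Fix $W\ge2$, $m\ge C_0W$ and a finite-state MAC-layer scheduler. For almost every $v\in\Gamma$ and all sufficiently small $\epsilon$, depending on $v$, Algorithm 1 at load $(1-\epsilon)v$ gives*

$$\liminf_{t\to\infty}\mathbb P\Big(\log_WF(t)>\frac1{\sqrt\epsilon\,\log^2(1/\epsilon)}\Big)\ge1-\epsilon .$$

*In particular, along almost every such ray, the long-run mean number of files under the log rule and Algorithm 1 is $\exp(\epsilon^{-1/2+o(1)})$.*

### Proofs of the lower bounds

The set $\mathcal R$ is convex, and it is compact because $\Phi(x)\ge\nabla\Phi(0)\cdot x$. Strong convexity of $\Phi$ on $\mathcal R$ gives an $\alpha>0$ such that

$$\nabla\Phi(y)\cdot(y-x)\ge\alpha|y-x|^2\qquad\text{for }x,y\in\mathcal R,\ \Phi(y)=1. \tag{9}$$

For $v\in\Gamma$, let $\nu=\nabla\Phi(v)/\min_i\partial_i\Phi(v)$. Choose $\Lambda$, independently of $v$, so that $\nu\in[1,\Lambda]^N$ and $\mathcal R\subset[0,\Lambda]^N$. We apply Proposition 1 with $r=1$.

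By (9), $\nu^*=\nu\cdot v$, and there is a constant $C_3$, depending only on $\Phi$, such that

$$x\in\mathcal R,\quad|x-v|\ge C_3\sqrt\epsilon\quad\Longrightarrow\quad\nu\cdot x\le(1-\gamma)\nu^*. \tag{10}$$

If $\min_ix_i<1$, then $|x-v|>1$. So (a) holds for small $\epsilon_0$.

Let $\mu(q,\zeta)\in\mathcal R$ be the mean rate vector used at $(q,\zeta)$. Let $E$ consist of the points of $\Gamma$ within distance $C_3\sqrt\epsilon$ of some $\mu(q,\zeta)$ with $q\in\mathcal G(B)$. A ball of this radius meets the convex surface $\Gamma$ in measure $O(\epsilon^{(N-1)/2})$. There are at most $M|\mathcal G(B)|$ such balls, so (2) gives (8). For $v\notin E$, (10) gives (b), and Proposition 1 proves part (i). Part (ii) is proved in Appendix C.

For Corollary 1, apply part (i) with $\epsilon_j=4^{-j}$ and $\log_WB_j=2^{j+1}/j^2$, for all large $j$. The exceptional sets have measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every $v$ belongs to only finitely many of them. For $\epsilon\in(\epsilon_{j+1},\epsilon_j]$, we have $\log_WB_j\ge\epsilon^{-1/2}/\log^2(1/\epsilon)$, and Proposition 1 bounds the failure probability by $\epsilon_j^2/8\le\epsilon$. The last assertion follows by combining this with part (ii). ∎

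**Remark 3.** The time $t_0$ in the proof of Proposition 1 is very large, but a smaller exponential backlog builds up at linear speed. Suppose that $E$ is defined using all grid points with $\max_iq_i\le8\Lambda WB$. Then $\sigma(E)\le CM(\log_WB)^N\epsilon^{(N-1)/2}$, which allows $B=W^{\Omega(\epsilon^{-(N-1)/(2N)})}$. Outside $E$, the bound $\mathbb E_tX\ge\gamma p/2$ holds whenever $L\le4b$. Lemma 1 gives $\sum_{\tau<t}X(\tau)\le L(t)+N$. By optional stopping, $F$ exceeds $B$ within expected time $O(mB/\epsilon)$.

## VI. Conclusions

A bounded-window controller can hide from the MAC layer everything about the number of files except its order of magnitude. As a result, the separation established in [1] has an exponential worst-case cost. The exponent has order $1/\epsilon$ for max weight rules, and order $1/\sqrt\epsilon$ for finite-state schedulers in the power-controlled networks above. Logarithmic weights attain both orders in the single-hop setting.

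Our bounds do not apply to schedulers with unrestricted memory, and they make no claim about any particular version of TCP. They also use multi-rate links. We leave open whether unit-rate conflict graphs can force a similar cost, in terms of the number of links, on every MAC-layer scheduler.

## Appendix A: Proof of Lemma 1

Apart from a new file at the front, the list is ordered by the time of each file's latest injection. By FIFO, the files with no packet in the queue are at the front, so each of them makes a forced injection. No file ever has more than $W$ packets in the queue. Thus the controller is admissible. There are at most $z+1$ forced injections in a slot, so $q(t+1)\le q(t)+1$.

At the start of any slot of an epoch, $7n_0/8\le n\le\lfloor9n_0/8\rfloor\le T$. If $n_0=0$, then $T=0$. Otherwise,

$$T<\beta\cdot\frac{9n_0}8=\frac{27}{32}Wn_0<\frac78Wn_0\le Wn. \tag{11}$$

It remains to bound the number of slots with $\hat x\ge r$ and $q\ne T$, which we call *counted*. Call a slot *stale* if, at its start, the queue holds a packet injected in an earlier epoch, and *fresh* otherwise. The fresh slots form a final segment of each epoch. We use the round-robin property: if a file injects twice while another file remains in the list, then the other file injects in between.

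*Fresh slots.* Consider a fresh slot $\tau$ that is not the last slot of its epoch. Throughout this slot, the queued packets belong to at most $\lfloor9n_0/8\rfloor\le T$ files. Also, at least $7n_0/8$ files remain open from the start of the epoch to the end of the slot; call them *persistent*. We claim that

$$\min\{T,q(\tau)+1\}\le q(\tau+1)\le\max\{T,\ q(\tau)-z(\tau)+a(\tau)\}. \tag{12}$$

Suppose that the first inequality fails. Then $n_0\ge1$, and injection stopped because the first file $f$ in the list had $W$ packets in the queue. Every other persistent file injected between each two consecutive ones of these packets. It also injected after the last of them, since it is now behind $f$ in the list. By FIFO, all these packets are still queued. Hence the queue has at least $7Wn_0/8>T$ packets, a contradiction.

For the second inequality, note that optional injections never take the queue above $T$. If no old file makes a forced injection, the length after the forced injections is $q-z+a$. Suppose instead that an old file $f$ makes one. Every packet left after the departures was injected later than the previous packet of $f$. By the round-robin property, these packets belong to distinct files. Forced injections preserve this distinctness, so they leave at most $T$ packets. This proves (12).

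Let $d(\tau)=|q(\tau)-T|$. By (12) and $q(\tau+1)\le q(\tau)+1$,

$$d(\tau+1)\le d(\tau)+a(\tau)-\mathbf 1\{\tau\text{ is counted}\}.$$

At the first fresh slot, $d\le\max\{q,T\}\le9Wn_0/8$. Allowing for its last slot, an epoch therefore has at most $9Wn_0/8+n_0/8+1$ counted fresh slots.

*Stale slots.* With at most one exception per epoch, a counted stale slot sends at least $r$ packets from earlier epochs. Such a packet was either queued at time $s$, or was injected later and was still queued when its own epoch ended. At most $9n_0/8+1$ files are open during an epoch, so each epoch contributes at most $W(9n_0/8+1)$ packets of the second kind.

Adding the two cases, the number of counted slots in $[s,t)$ is at most

$$\frac{q(s)}r+3W\sum(n_0+1),$$

where the sum is over the epochs that meet $[s,t)$. An epoch contained in $[s,t)$ has at least $(n_0+1)/8$ arrivals and closings, and the whole interval has at most $n(s)+2A$. There are at most two other epochs, and each has $n_0\le\frac87(n(s)+A)$. Hence $\sum(n_0+1)\le20(n(s)+A+1)$, which completes the proof. ∎

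## Appendix B: Proof of Theorem 1(ii)

Let $Q_i$ be the total number of packets at source $i$, in both layers. Its increment is $\Delta_i=A_i-z_i$, where $A_i$ is the size of the arriving file, or zero if there is none. Put

$$g(y)=\log(1+y),\qquad G(y)=\int_0^yg,\qquad V=\sum_iG(Q_i),\qquad\ell=\log(1+m).$$

Write $w_i=g(q_i)$ and $\xi_i=g(Q_i)-w_i\ge0$. Since

$$\bar Q_i:=\mathbb E_tQ_i=q_i+mn_i\le(1+m)q_i,$$

Jensen's inequality gives $\mathbb E_t\xi_i\le\ell$.

We have $\Delta V=\sum_i\big(g(Q_i)\Delta_i+\omega_i\big)$, where

$$0\le\omega_i\le\min\Big\{|\Delta_i|\,g(|\Delta_i|),\ \frac{\Delta_i^2}{1+Q_i}\Big\}. \tag{13}$$

The first upper bound follows from $|g(y)-g(y')|\le g(|y-y'|)$. The second follows from $G(y)=(1+y)g(y)-y$ and $\log(1+u)\le u$. Jensen's inequality for the size-biased file length gives $\mathbb E[A_ig(A_i)]\le\rho_i\log(2m)$. Since $|\Delta_i|\le\max\{A_i,r_{max}\}$, each $\omega_i$ has conditional mean at most $3r_{max}\ell$.

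Let $\mathbb E'_t$ also condition on $Q(t)$ and $x(t)$. Then $\mathbb E'_tz_i=x_i$ unless $q_i<r_{max}$, in which case $w_i\le\ell$. Therefore

$$\mathbb E'_t\Delta V\le w\cdot(\rho-x)+r_{max}\sum_i\xi_i+4Nr_{max}\ell. \tag{14}$$

The log rule gives $w\cdot(\rho-x)\le-\epsilon\,w\cdot x\le-\epsilon r\max_iw_i$. Hence

$$\mathbb E\,\Delta V\le-\epsilon r\,\mathbb E\max_iw_i+5Nr_{max}\ell .$$

Sum over time, and use $V\ge0$, $V(0)=0$ and $\log(1+F)\le\log N+\max_iw_i$. ∎

## Appendix C: Proof of Theorem 3(ii)

We keep the notation of Appendix B. The constants $c$ and $C$ now depend only on $\Phi$. Let $w_0=C_4\ell/\sqrt\epsilon$, where $C_4$ is a sufficiently large constant, and first suppose that $|w|\ge w_0$.

The maximizer $x$ satisfies $\Phi(x)=1$. By the Karush–Kuhn–Tucker conditions, there is a $\lambda>0$ with $w_i\le\lambda\,\partial_i\Phi(x)$, with equality when $x_i>0$. In particular, $\lambda\ge c|w|$. Let $d=|x-v|$. By (9),

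$$w\cdot(x-v)\ge\lambda\nabla\Phi(x)\cdot(x-v)\ge c|w|d^2 .$$

Since $\rho=(1-\epsilon)v$ and every $v_i\ge2$,

$$w\cdot(\rho-x)\le-2\epsilon|w|-c|w|d^2. \tag{15}$$

We claim that

$$\mathbb E'_t\Delta V\le-\epsilon|w|+C|\xi|^2/|w|. \tag{16}$$

If $d>1$, this follows from (14) and (15), because the last two terms of (14) are at most $c|w|+C|\xi|^2/|w|$.

If $d\le1$, then every $x_i\ge1$, so $w=\lambda\nabla\Phi(x)$ and $w_i\ge c|w|$ for all $i$. Thus $1+q_i\ge e^{c|w|}$, and no offered service is unused. By (13),

$$\sum_i\mathbb E'_t\omega_i\le Cme^{-c|w|}\le\frac1{2|w|}\le\frac{\epsilon|w|}2 .$$

Moreover, with the constant $c$ of (15),

$$\xi\cdot(\rho-x)\le|\xi|(d+C\epsilon)\le c|w|d^2+\frac{\epsilon|w|}2+\frac{C|\xi|^2}{|w|}.$$

Adding these two bounds to (15) proves (16).

We now consider the drift of $V^2$. Let $\bar V=\sum_iG(\bar Q_i)$ and $Y=\max\{1,\max_iQ_i/\bar Q_i\}$, with $0/0=0$. Given the history, $Q_i-q_i$ is a sum of $n_i$ geometric variables, so Minkowski's inequality gives $\mathbb E_tY^4\le C$. Concavity of $g$ gives $V\le Y^2\bar V$, and we have $\xi_i\le\ell+\log Y\le\ell Y$. Also, $|\Delta V|\le\sum_i|\Delta_i|(w_i+\xi_i+|\Delta_i|)$. Together with Jensen's inequality, these facts yield

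$$\mathbb E_tV\ge\bar V,\qquad\mathbb E_t\big[V|\xi|^2\big]\le C\ell^2\bar V,\qquad\mathbb E_t(\Delta V)^2\le Cm^4|w|^2 .$$

By (16) and $\epsilon|w|^2\ge C_4^2\ell^2$,

$$\mathbb E_t\Delta(V^2)\le-\Big(2\epsilon|w|-\frac{C\ell^2}{|w|}\Big)\bar V+Cm^4|w|^2\le-\epsilon|w|\bar V+Cm^4|w|^2 .$$

Let $q_{max}=\max_iq_i$. Then $\bar V\ge q_{max}|w|/(2\sqrt N)$ and $1+q_{max}\ge e^{|w|/\sqrt N}$. For large $C_4$, the first term on the right is at most $-2q_{max}$ and the second is at most $q_{max}$.

If instead $|w|<w_0$, then $q_{max}\le e^{w_0}$, and $G(y)\le y^2$ gives $\mathbb E_tV(t+1)^2\le Cm^4e^{4w_0}$. In all cases, therefore,

$$\mathbb E_t\Delta(V^2)\le-q_{max}+Cm^4e^{4w_0}.$$

Summing over time and using $F\le Nq_{max}$ gives the bound $m^{C/\sqrt\epsilon}$. ∎
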